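\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Orth}{\operatorname{O}}
\newcommand{\ii}{\mathrm i}

\title{Almost-Global Consensus on Spheres over Large Directed Graphs
Can Impose Any $G_\delta$ Condition on the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which directed weights give almost-global consensus when agents on
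the unit sphere in $\R^d$ repeatedly replace their states by normalized
weighted sums. For symmetric weights and $d\ge3$, non-consensus fixed points
are known to be unstable. For directed weights and $d=2,3$, attracting
rotations have recently been found. Among strictly positive matrices with a
sufficiently dominant diagonal, those giving almost-global consensus form a
$G_\delta$ set, that is, a countable intersection of open sets.

\noindent Our main result is a converse for large networks. Let $d\ge2$,
$p\ge1$ and $n\ge n_0(d,p)$. Every $G_\delta$ subset of $[0,1]^p$ is exactly
the set of parameters at which some affine family of such $n\times n$
matrices gives almost-global consensus. Families with integer coefficients
give exactly the effective $G_\delta$ sets. For example, there is a segment of
matrices on which almost-global consensus holds precisely at the irrational
parameters. For fixed $d$ and fixed large $n$, deciding almost-global
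consensus for an integer matrix is $\Pi^0_2$-complete, so neither the property
nor its failure has a complete system of finite certificates. The families
can be chosen to give almost-global consensus in every dimension
$2\le d'<d$. They are specially constructed, and we make no claim about
typical weights.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In Euclidean space, repeated averaging with positive self-weights over a
strongly connected graph always leads to agreement. When the states are
directions, topology rules out global convergence for continuous algorithms.
The natural goal is then \emph{almost-global consensus}: convergence to
agreement from all initial configurations outside a set of measure zero
\cite{sepulchre,markdahl}.

We consider the algorithm of \cite{projection},
\begin{align}\label{eq:update}
x_i(k+1)=\frac{\sum_{j=1}^n a_{ij}x_j(k)}{\norm{\sum_{j=1}^n a_{ij}x_j(k)}},
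\qquad x_i(k)\in\Sph^{d-1},\quad i=1,\ldots,n,
\end{align}
with a nonnegative weight matrix $A=[a_{ij}]$. As in
\cite{projection,rotations}, the weights satisfy
\begin{align}\label{eq:sqrt2}
a_{ii}>\sqrt2\sum_{j\ne i}a_{ij},\qquad i=1,\ldots,n.
\end{align}

For symmetric weights on a connected graph and $d\ge3$, the continuous-time
counterpart of \eqref{eq:update} achieves almost-global consensus
\cite{markdahl}, and the non-consensus fixed points of \eqref{eq:update}
attract only a set of measure zero \cite{projection}. For directed graphs,
Sidorenko and Thunberg \cite{star} characterized the initial states that lead
to consensus, and their simulations suggested that almost all states do.
They later disproved this for $d=2,3$ by constructing attracting rotations
\cite{rotations}, and asked which conditions on directed weights ensure
almost-global consensus. The same paper exhibits non-consensus fixed points
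with all tangent eigenvalues equal to one, where linearization does not decide
stability.

Several hardness results are known for related questions. Detecting a stable
non-synchronized equilibrium of the weighted Kuramoto model is NP-hard
\cite{taylor}. Korda \cite{korda} recently proved that Lyapunov stability of
polynomial vector fields is undecidable, and Shevchenko, Liu and Liu
\cite{shevchenko} proved the same for global asymptotic stability of
homogeneous polynomial fields. In these two works the vector field is free to
be designed. In \eqref{eq:update} the agents are identical, every interaction
is attractive, and only the weights can be chosen. Moreover, a proof of
almost-global consensus must control the whole state space, including the
regions where a designed mechanism does not operate as intended.

The purpose of this paper is to determine what kind of condition
almost-global consensus places on the weights. Our contributions, for every
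$d\ge2$ and all sufficiently large $n$, are as follows.
\begin{itemize}
\item We determine all sets that occur as the set of parameters in $[0,1]^p$
at which an affine family of strictly positive weight matrices gives
almost-global consensus. They are the $G_\delta$ sets, and for integer
coefficients the effective $G_\delta$ sets. The required number of agents
depends only on $d$ and $p$. See Theorem~\ref{thm:main}.
\item For fixed $n$ and integer weights, almost-global consensus is
$\Pi^0_2$-complete. No countable list of polynomial conditions on the weights
captures it, and it can fail without any asymptotically stable non-consensus
set. See Corollaries~\ref{cor:complete} and~\ref{cor:conditions}.
\item Raising the dimension can destroy almost-global consensus. For $d\ge3$
there are weights for which it holds on $\Sph^1,\ldots,\Sph^{d-2}$ and fails
on $\Sph^{d-1}$. See Example~3.
\end{itemize}

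The proof places a computation in the higher-order terms at a fixed point
with unit eigenvalues (Section~\ref{sec:model}). It then realizes these terms
exactly in a network whose other trajectories can all be accounted for
(Section~\ref{sec:network}). Several ingredients have known origins. The
detection of integer solutions by periodic functions goes back to Richardson
\cite{richardson}. Realizing prescribed Taylor polynomials on center manifolds
is a method from parabolic equations \cite{polacik}. Obtaining polynomials by
differentiating a nonlinearity is standard for neural networks \cite{leshno},
and our reference configuration uses the stress matrices of rigidity theory
\cite{connelly}. The form of the main statement is modeled on Mn\"ev's
universality theorem \cite{mnev}.

\section{The set of weights with almost-global consensus}\label{sec:main}

\subsection{Notation and an upper bound}

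Write $[v]=v/\norm v$ for $v\ne0$, and $P_x=I_d-xx^\top$ for a unit vector
$x$. A configuration is a matrix $X$ with rows $x_i^\top$, and $F_A$ is the
map defined by \eqref{eq:update}. It commutes with $X\mapsto XQ^\top$ for
$Q\in\Orth(d)$. A set is \emph{null} if it has Riemannian volume zero.

Let $\mathcal W_n$ be the set of strictly positive $n\times n$ matrices
satisfying \eqref{eq:sqrt2}. Let $\mathcal A_{n,d}\subset\mathcal W_n$ consist
of those for which all initial configurations in $(\Sph^{d-1})^n$ outside a
null set converge to consensus. Put $I=[0,1]$. An \emph{affine family} is a
map
\begin{align}
A(s)=A_0+s_1A_1+\cdots+s_pA_p,\qquad A(s)\in\mathcal W_n\ \text{ for all }s\in I^p.
\end{align}
It is \emph{integral} if $A_0,\ldots,A_p$ have integer entries. We define
\begin{align}
S_d(A)=\{s\in I^p: A(s)\in\mathcal A_{n,d}\}.
\end{align}

A set $S\subset I^p$ is a $G_\delta$ set if $S=I^p\cap\bigcap_\ell U_\ell$ for
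a sequence of open sets $U_\ell\subset\R^p$. It is an \emph{effective}
$G_\delta$ set if, in addition, one algorithm lists for each $\ell$ a family
of open balls, with rational centers and radii, whose union is $U_\ell$. A set
of integers, or of integer matrices, is $\Pi_2^0$ if it has the form
$\{e:\forall\ell\,\exists j\ \mathcal R(e,\ell,j)\}$ with $\mathcal R$
decidable. It is $\Pi^0_2$-\emph{complete} if every $\Pi_2^0$ set reduces to
it by a computable map.

\begin{proposition}\label{prop:upper}
The sets $\mathcal A_{n,d}$ and $S_d(A)$ are $G_\delta$ sets. If the family is
integral, $S_d(A)$ is an effective $G_\delta$ set. The integer matrices in
$\mathcal A_{n,d}$ form a $\Pi_2^0$ set.
\end{proposition}
\noindent\textbf{Proof.}
Let $\mathcal H$ be the open set of configurations contained in an open
hemisphere. We recall why these converge to consensus. If $e^\top x_i>0$ for
all $i$, the points $x_i/(e^\top x_i)$ are updated by convex combinations with
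coefficients proportional to $a_{ij}e^\top x_j$. They remain in their initial
convex hull. Hence the coefficients are bounded below, and the diameter
decreases geometrically. The basin of consensus is therefore the increasing
union of the open sets $F_A^{-k}(\mathcal H)$.

Using stereographic coordinates, parametrize an open subset of full measure in
$(\Sph^{d-1})^n$ by an open unit cube, through a diffeomorphism given by
rational functions over $\Q$. By inner regularity and compactness,
$A\in\mathcal A_{n,d}$ if and only if for every $\ell\ge1$ there are $k$ and a
finite union $\mathcal Q$ of closed rational boxes in the cube, of volume
greater than $1-1/\ell$, with $F_A^k(\mathcal Q)\subset\mathcal H$. For fixed
$k$ and $\mathcal Q$, this inclusion is an open condition on $A$. It is also a
first-order formula over the reals with rational coefficients. Tarski's
algorithm \cite{bcr} decides it for rational $A$. For an integral family, it
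also lists the rational balls on whose intersection with $I^p$ the inclusion
holds.\hfill$\square$

\subsection{Every $G_\delta$ set occurs}

For large networks, Proposition~\ref{prop:upper} is the only restriction.

\begin{theorem}\label{thm:main}
For $d\ge2$ and $p\ge1$ there is $n_0(d,p)$ such that the following holds for
every $n\ge n_0(d,p)$ and every $S\subset I^p$.
\begin{enumerate}
\item[(a)] $S=S_d(A)$ for some affine family of $n\times n$ matrices if and
only if $S$ is a $G_\delta$ set.
\item[(b)] $S=S_d(A)$ for some integral affine family of $n\times n$ matrices
if and only if $S$ is an effective $G_\delta$ set.
\end{enumerate}
In both cases the family can be chosen so that $S_{d'}(A)=I^p$ for
$2\le d'<d$.
\end{theorem}

We deduce this from the following statement, whose proof occupies
Sections~\ref{sec:model} and~\ref{sec:network} and the appendices.

\begin{theorem}\label{thm:realization}
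Let $d\ge2$ and let $S\subset I^p$ be an effective $G_\delta$ set. For all
sufficiently large $n$ there is an integral affine family of $n\times n$
matrices with $S_d(A)=S$ and $S_{d'}(A)=I^p$ for $2\le d'<d$. For each
$s\in I^p\setminus S$, a nonempty open subset of $(\Sph^{d-1})^n$ does not
approach consensus under $A(s)$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Necessity is Proposition~\ref{prop:upper}. For sufficiency we apply
Theorem~\ref{thm:realization} to two standard universal sets in $I^{p+1}$,
with coordinates $(s_0,s)$, and then fix $s_0$.

For (a), enumerate the rational open balls $V_1,V_2,\ldots$ of $\R^p$. Index
the ternary digits of a point of the middle-thirds Cantor set computably by
pairs $(\ell,j)$. Compute a finite union $O_{\ell j}$ of rational open
intervals that meets the Cantor set exactly in the points whose digit
$(\ell,j)$ equals $2$. Then
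$I^{p+1}\cap\bigcap_\ell\bigcup_j(O_{\ell j}\times V_j)$ is an effective
$G_\delta$ set. Every $G_\delta$ subset of $I^p$ is its section at some $s_0$
in the Cantor set.

For (b), let $U_{e\ell}$ be the union of the balls listed by the $e$-th
algorithm on input $\ell$. Compute pairwise disjoint rational open intervals
$O_e\ni1/e$, $e\ge1$. Every effective $G_\delta$ subset of $I^p$ is the
section of $I^{p+1}\cap\bigcap_\ell\bigcup_e(O_e\times U_{e\ell})$ at some
$s_0=1/e$. Multiplying the resulting family by $e$ makes it integral and does
not change \eqref{eq:update}.\hfill$\square$

\begin{remark}
The following families exist for every $d\ge2$ and $n\ge n_0(d,1)$.

\emph{Example 1.} The irrational numbers in $I$ form an effective $G_\delta$
set. Thus there are integer matrices $A_0,A_1$ such that, for $s\in I$, the
weights $A_0+sA_1$ give almost-global consensus if and only if $s$ is
irrational.

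\emph{Example 2.} Taking the Liouville numbers gives a segment on which
almost-global consensus holds for a residual set of parameters and fails for
Lebesgue-almost every parameter.

\emph{Example 3.} Taking $S=\emptyset$ gives an integer matrix for which
almost-global consensus fails in dimension $d$ and holds in every dimension
$2\le d'<d$.
\end{remark}

\begin{corollary}\label{cor:complete}
For fixed $d\ge2$ and $n\ge n_0(d,1)$, the set of integer matrices in
$\mathcal A_{n,d}$ is $\Pi_2^0$-complete. In particular, no algorithm lists
all of them, and no algorithm lists all integer matrices in
$\mathcal W_n\setminus\mathcal A_{n,d}$.
\end{corollary}
\noindent\textbf{Proof.}
Let $\mathcal E=\{e\ge1:\forall\ell\,\exists j\ \mathcal R(e,\ell,j)\}$ with
$\mathcal R$ decidable. Let $U_\ell$ be the union of the intervals $O_e$ for
which $\mathcal R(e,\ell,j)$ holds for some $j$. Theorem~\ref{thm:main}(b)
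gives fixed integer matrices with $eA_0+A_1\in\mathcal A_{n,d}$ if and only if
$e\in\mathcal E$. The upper bound is Proposition~\ref{prop:upper}.
\hfill$\square$

\begin{corollary}\label{cor:conditions}
Let $d\ge2$ and $n\ge n_0(d,1)$. Then $\mathcal A_{n,d}$ is not a countable
union of semialgebraic sets. Moreover, there are integer matrices in
$\mathcal W_n\setminus\mathcal A_{n,d}$ for which no nonempty compact
invariant set disjoint from the consensus set is asymptotically stable.
\end{corollary}
\noindent\textbf{Proof.}
Use Example~1. A semialgebraic set is a countable union of closed sets, while
the set of irrationals in $I$ is not, by Baire's theorem. This proves the
first claim.

An asymptotically stable set of the stated kind has a compact neighborhood,
disjoint from the consensus set, that some iterate of $F_A$ maps into its
interior. This persists under small changes of $A$, so $A$ is not a limit of
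matrices in $\mathcal A_{n,d}$. The matrices of Example~1 with rational $s$
are such limits, and so are their positive integer multiples.\hfill$\square$

\section{A fixed point that tests a $G_\delta$ condition}\label{sec:model}

We first leave the sphere aside and construct a model system in $\R^m$. A
network will reproduce the model only approximately, apart from finitely many
Taylor coefficients at one point. The behavior of the model must therefore
survive all small perturbations of sufficiently high order. Let $\Ball_R$ be
the closed ball of radius $R$ about the origin.

\begin{proposition}\label{prop:model}
Let $S\subset I^p$ be an effective $G_\delta$ set. There is $m_0$ such that,
for every $m\ge m_0$ and every $\Lambda\in\R^{m\times m}$ with
$W^\top\Lambda W>0$ for $W\ne0$, there are an integer $N$ and vector fields
\begin{align}\label{eq:model}
f_s(W)=\chi(W)f_s^0(W)+(1-\chi(W))\Lambda(W-W_\circ),\qquad s\in I^p,
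\end{align}
with the following properties.
\begin{enumerate}
\item[(i)] The point $W_\circ$ is fixed, and $\chi$ is smooth, compactly
supported and equal to one near $0$. The field $f_s^0$ is polynomial in
$(W,s)$ with rational coefficients. In each monomial, the degree in $W$
exceeds the degree in $s$ by at least two.
\item[(ii)] For every $R\ge10$ there is $\delta>0$ such that the following
holds. Let $s\in I^p$ and $0<h<\delta$, and let $\tilde f$ satisfy
\begin{align}\label{eq:close}
\|\tilde f-f_s\|_{C^N(\Ball_R)}<\delta,\qquad
\tilde f(W)-f_s(W)=O(\norm W^N)\ \text{ as }W\to0.
\end{align}
Consider the iteration $W\mapsto W+h\tilde f(W)$. If $s\in S$, the points
whose trajectories stay in $\Ball_R$ form a null set. If $s\notin S$, a
nonempty open set of points has trajectories that stay in $\Ball_1$ and
converge to $0$.
\end{enumerate}
\end{proposition}

The construction is given below. Property (ii) is proved in
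Appendix~\ref{app:model}.

\medskip
\noindent\emph{A Diophantine description of $S$.}
Write $S=I^p\cap\bigcap_{\ell\in\Z}U_\ell$. Consider the triples
$(\ell,b,c)\in\Z\times\Z_{>0}\times\Z^p$ for which the closed ball with center
$c/b$ and radius $1/b$ lies in one of the listed balls of $U_\ell$. These
triples can be listed by an algorithm. By the
Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, every
listable set of integer tuples is a coordinate projection of the set of
integer zeros of an integer polynomial. Homogenizing gives an integer
polynomial $H$ in $\alpha=(\alpha_0,\ldots,\alpha_\nu)$, where $\alpha_0$ is
the homogenizing variable. With $\bar\alpha=(\alpha_3,\ldots,\alpha_{p+2})$,
it has two properties.
\begin{enumerate}
\item[(H1)] If $s\in U_\ell$, there are integer zeros $\alpha$ of $H$ with
$\alpha_0=1$, $\alpha_1=\ell$ and $\norm{\alpha_2s-\bar\alpha}$ arbitrarily
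small.
\item[(H2)] If $\alpha$ is an integer zero of $H$ with $\alpha_0=1$ and
$\norm{\alpha_2s-\bar\alpha}\le1$, then $s\in U_{\alpha_1}$.
\end{enumerate}
Here (H1) uses Dirichlet's approximation theorem, which gives arbitrarily
large $b$ with $bs$ arbitrarily close to $\Z^p$.

\medskip
\noindent\emph{Searching for integer zeros.}
Put $m_0=4\nu+7$, $\beta=\deg H+2$ and $c_j=(j+1)(\beta+1)$. Let
$\psi=(\mu,w,\zeta)\in\R^{m-4\nu-6}\times\C^{\nu+1}\times\C^{\nu+1}=\R^{m-2}$.
For $t>0$ and $j=0,\ldots,\nu$, define
\begin{align}
\lambda=t\mu_1,\qquad \sigma_j=t\operatorname{Re}w_j,\qquad
\gamma_j=\frac{t^{2\beta+1}}{1+t^{8\beta}\sigma_j^4}.
\end{align}
Let $d\psi/dt=g(t,\psi)$ be the system
\begin{align}\label{eq:scan}
\mu'=-\frac\mu t,\qquad w_j'=\ii t^{c_j}w_j,\qquad
\zeta_j'=\ii\bigl(\operatorname{Re}w_j-t^{c_j+1}\operatorname{Im}w_j\bigr)\zeta_j
+\gamma_j(1-\zeta_j).
\end{align}
The label $\lambda$ is conserved. The vector $\sigma$ sweeps a growing cube
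more and more finely. The first term of $\zeta_j'$ equals
$\ii\sigma_j'\zeta_j$, and the second pulls $\zeta_j$ toward $1$ whenever
$\sigma_j$ passes through zero. Thus $\zeta_j$ follows
$\mathrm e^{\ii\sigma_j}$.

With $t_0=4\nu+6$ and $\bar\sigma=(\sigma_3,\ldots,\sigma_{p+2})$, set
\begin{align}
D&=(\sigma_0-6)^2+(\sigma_1-\lambda\sigma_0)^2+\norm{\sigma_2s-\bar\sigma}^2
+t^2H(\sigma)^2+t^{2\beta-2}\sum_j|\zeta_j-1|^2,\label{eq:D}\\
\Theta&=\norm\mu^2+\sum_j\bigl((|w_j|^2-1)^2+(|\zeta_j|^2-1)^2\bigr)+t_0/t,\\
q_1&=11+2(1+D)\Theta-D.
\end{align}
The quantity $D$ becomes small when $\sigma/(2\pi)$ is near an integer zero
that certifies $s\in U_\ell$ for some $\ell$ near $\lambda$. Directly from the
definition,
\begin{align}
q_1<0\ &\Longrightarrow\ D>11\ \text{ and }\ \Theta<\tfrac12,\label{eq:test1}\\
D\ge22\ \text{ and }\ \Theta\le\tfrac1{10}\ &\Longrightarrow\ q_1\le-1.
\label{eq:test2}
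\end{align}

\medskip
\noindent\emph{Compressing the search into a fixed point.}
Write $W=(u,\xi)\in\R\times\R^{m-1}$ and $\rho=\norm\xi$. Where the first
coordinate $r$ of $\xi$ is nonzero, put
\begin{align}\label{eq:chart}
\xi=(r,r\psi),\qquad t=r^{-2}.
\end{align}
Choose $M\ge1$ so large that $r^{2M}q_1$ is a polynomial in $(\xi,s)$
divisible by $r^4$. Define
\begin{align}
q(\xi)=\varepsilon_1\bigl(r^{2M}q_1+\rho^{2M+2}\bigr),
\end{align}
where $\varepsilon_1>0$ is rational and so small that $|q|\le\rho^2/16$ for
$\rho\le5$ and $s\in I^p$.

Let $\Delta=\prod_j(1+t^{8\beta}\sigma_j^4)$. Let $G(\xi)$ be the vector field
whose expression in the coordinates $(t,\psi)$ is
$\varepsilon_2t^{-J}\Delta\cdot(1,g)$, with $\varepsilon_2>0$ rational. Both
$\Delta$ and $\Delta g$ are polynomial in $(t,1/t,\psi)$. Hence, for a large
integer $J$, the field $G$ is polynomial in $\xi$ and vanishes to order at
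least $4M+4$ at $0$. Set
\begin{align}\label{eq:f0}
f_s^0(u,\xi)=\bigl(u^2+q(\xi),\,G(\xi)\bigr),\qquad W_\circ=(-6,0).
\end{align}
Take $0\le\chi\le1$ with $\chi=1$ on $\Ball_4$ and $\chi=0$ outside
$\Ball_5$. The parameter $s$ occurs only in $q$, with degree at most two, so
(i) holds.

The variable $u$ acts as a switch. While $q<0$ it is held near zero, and the
search carries $\xi$ toward the origin. When the search succeeds, $q$ becomes
positive and $u$ escapes.

\section{Realization with strictly positive weights}\label{sec:network}

The network consists of a \emph{core} with symmetric weights and of faster
agents, called \emph{gates}, that feed back weakly to the core. The feedback
is too small to change the gradient behavior of the core except near one
repelling configuration. There the gates amplify small displacements and
replace the repeller by the model \eqref{eq:model}. The two lemmas of this
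section are proved in Appendix~\ref{app:lemmas}, and the dynamics are analyzed
in Appendix~\ref{app:network}.

\subsection{A symmetric core}

For a symmetric $n_1\times n_1$ matrix $B$, let
$E(X)=\frac12\tr(X^\top BX)$. The $i$-th component of its Riemannian gradient
is $P_{x_i}\sum_jB_{ij}x_j$.

\begin{lemma}\label{lem:core}
For $d\ge2$ and arbitrarily large $n_1$, there are a rational configuration
$X_\star\in(\Sph^{d-1})^{n_1}$ of rank $d$ and a symmetric rational matrix $B$
with positive entries such that $BX_\star=0$ and the following hold.
\begin{enumerate}
\item[(a)] $X_\star$ is a nondegenerate minimum of $E$ modulo $\Orth(d)$.
\item[(b)] In each dimension $2\le d'\le d$, the function $E$ has finitely
many critical orbits. Its Hessian has a positive eigenvalue at every
non-consensus critical point.
\item[(c)] The space $\mathcal Z=\{z\in\R^{n_1}:X_\star^\top z=0\}$ contains a
nonempty relatively open convex cone $\mathcal Z_+$ of positive vectors such
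that $X^\top z\ne0$ for every $z\in\mathcal Z_+$ and every critical point $X$
outside the orbit of $X_\star$.
\end{enumerate}
\end{lemma}

Denote the states in $X_\star$ by $x_i^\star$. Let $T$ be the orthogonal
complement of the rotation directions in the tangent space at $X_\star$. Its
elements are matrices $W$ with rows $W_i^\top$. Take $n_1$ so large that
$m=\dim T\ge m_0$. The Hessian of $E$ restricts to the positive definite
operator
\begin{align}
\Lambda:T\to T,\qquad(\Lambda W)_i=P_{x_i^\star}\sum_jB_{ij}W_j.
\end{align}
Identify $T$ with $\R^m$ through a rational basis so close to an orthonormal
one that $\Lambda$ satisfies the hypothesis of Proposition~\ref{prop:model}.
This fixes $f_s$ and $N$.

The field $\varphi=f_s(W)-\Lambda W$ that the feedback must supply is bounded
on $T\times I^p$. Choose a rational $K>2\sup\max_i\norm{\varphi_i}$ and define
the unit vectors
\begin{align}\label{eq:target}
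o_i(W,s)=\frac{\varphi_i}K+\sqrt{1-\frac{\norm{\varphi_i}^2}{K^2}}\;x_i^\star,
\qquad\text{so that}\qquad KP_{x_i^\star}o_i=\varphi_i.
\end{align}

\subsection{Circuits with nonnegative weights}

Fix $R\ge10$. We define two classes of maps $\Ball_R\times I^p\to\R^d$
recursively. Below, $b\in\Q^d$.
\begin{itemize}
\item A \emph{sensor} $[b+W^\top z(s)]$ is a gate. Here $z(s)=z'$ or
$z(s)=z'+s_iz''$, with rational $z',z''\in\mathcal Z_+$.
\item A finite sum $v=b+\sum_lc_ly_l$ of gates $y_l$, with rational
$c_l\ge0$, is a \emph{signal}.
\item The normalization $[v]$ of a signal is a gate.
\end{itemize}
The argument of a gate must be nowhere zero, and its value at $W=0$ must have
rational length. By induction, that value is a rational vector independent of
$s$. Let $\mathcal P$ be the algebra of real polynomials in $(W,s)$ in whose
monomials the degree in $s$ is at most the degree in $W$.

\begin{lemma}\label{lem:circuits}
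The $C^N$ closure of the set of signals has the form $\mathcal C_1^d$, where
$\mathcal C_1$ is a closed algebra of scalar functions containing
$\mathcal P$. In particular, each $o_i$ is a $C^N$ limit of signals.
\end{lemma}

Thus the sign restriction on the weights costs nothing in this setting. The
constants $b$ are available in the network because the $x_j^\star$ span $\R^d$
and satisfy a positive linear relation: every $b\in\Q^d$ equals
$\sum_jb_jx_j^\star$ with rational $b_j\ge0$.

\subsection{The weight matrix}\label{sec:weights}

Take a finite circuit and assign an agent with state $y_l$ to each gate,
$l=1,\ldots,L$, in an order compatible with the recursion. The last $n_1$ of
these agents are the \emph{outputs}, also written $y_i^{\rm out}$. Their
arguments are signals, formed from the other gates, that approximate the
$o_i$. Fix a rational $z\in\mathcal Z_+$. For a small rational $\eta>0$,
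define the input of gate $l$ by
\begin{align}\label{eq:inputs}
v_l=\begin{cases}
\displaystyle\sum_{j=1}^{n_1}\bigl(\eta^{-2}z_{lj}(s)+b_{lj}\bigr)x_j
&\text{for a sensor with vector }z_l(s),\\[2ex]
\displaystyle\sum_{j=1}^{n_1}\bigl(\eta^{-1}z_j+b_{lj}\bigr)x_j
+\sum_{l'<l}c_{ll'}y_{l'}&\text{otherwise.}
\end{cases}
\end{align}
The $n=n_1+L$ agents are updated by
\begin{align}
x_i^+&=\Bigl[x_i+h\Bigl(\sum_jB_{ij}x_j+\eta^2Ky_i^{\rm out}\Bigr)
+h^2\Omega\Bigr],\label{eq:core}\\
y_l^+&=\bigl[y_l+\kappa_lv_l+h^2\Omega\bigr],\qquad
\Omega=\sum_j\omega_jx_j+\sum_l\omega_{n_1+l}\,y_l.\label{eq:gates}
\end{align}
The rates satisfy $\eta\gg\kappa_1\gg\cdots\gg\kappa_L\gg h>0$, and
$\omega\in(0,1]^n$. This is \eqref{eq:update} for a strictly positive matrix
$A(s)$ that is affine in $s$. For small rates it satisfies \eqref{eq:sqrt2}.

The powers of $\eta$ have the following purpose. Put
\begin{align}\label{eq:slice}
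X(W)=\bigl([x_i^\star+\eta^2W_i]\bigr)_{i=1}^{n_1}.
\end{align}
For $z'\in\mathcal Z$ we have
$\eta^{-2}X(W)^\top z'=W^\top z'+O(\eta^2)$. Hence, at $X(W)$, the inputs
\eqref{eq:inputs} reproduce the circuit as $\eta\to0$. Near every other
critical orbit, the terms with negative powers of $\eta$ dominate, by
Lemma~\ref{lem:core}(c), and keep all inputs away from zero.

Appendix~\ref{app:network} chooses $\omega$ and the input weights of the
outputs so that the reduced dynamics of $W$ satisfy both conditions in
\eqref{eq:close}, simultaneously for all $s$.

\section{Conclusions}\label{sec:conclusions}

For every $d\ge2$ and sufficiently many agents, the parameter sets on which an
affine family of strictly positive weights gives almost-global consensus are
exactly the $G_\delta$ sets. For integral families they are exactly the
effective ones. Sufficient conditions on directed weights remain useful, but
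no algorithmically checkable collection of them can be complete. The same is
true of obstructions, such as the attracting rotations of \cite{rotations}.

We have not estimated $n_0(d,p)$. The construction uses weights of very
different sizes that satisfy exact algebraic relations. Open questions include
the smallest number of agents for which the problem is undecidable, whether it
remains undecidable for unweighted directed graphs, and whether
$\mathcal A_{n,d}$ and its complement can both be dense in an open set of
matrices.

\begin{thebibliography}{99}\raggedright
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.
\bibitem{carr} J. Carr. \emph{Applications of Centre Manifold Theory}.
Springer, 1981.
\bibitem{connelly} R. Connelly. Rigidity and energy. \emph{Invent. Math.},
66:11--33, 1982.
\bibitem{hps} M. W. Hirsch, C. C. Pugh and M. Shub. \emph{Invariant
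Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.
\bibitem{jelbart} S. Jelbart and C. Kuehn. Discrete geometric singular
perturbation theory. arXiv:2201.06996, 2022.
\bibitem{korda} M. Korda. Lyapunov stability of polynomial vector fields is
undecidable. arXiv:2609.22058, 2026.
\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer
feedforward networks with a nonpolynomial activation function can approximate
any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem{markdahl} J. Markdahl, J. Thunberg and J. Gon\c calves. Almost global
consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control},
63:1664--1675, 2018.
\bibitem{matiyasevich} Yu. V. Matiyasevich. \emph{Hilbert's Tenth Problem}.
MIT Press, 1993.
\bibitem{mnev} N. E. Mn\"ev. The universality theorems on the classification
problem of configuration varieties and convex polytopes varieties. In Lecture
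Notes in Mathematics 1346, Springer, 1988.
\bibitem{nipp} K. Nipp and D. Stoffer. \emph{Invariant Manifolds in Discrete
and Continuous Dynamical Systems}. European Mathematical Society, 2013.
\bibitem{polacik} P. Pol\'a\v cik. Complicated dynamics in scalar semilinear
parabolic equations in higher space dimension. \emph{J. Differential
Equations}, 89:244--271, 1991.
\bibitem{richardson} D. Richardson. Some undecidable problems involving
elementary functions of a real variable. \emph{J. Symbolic Logic},
33:514--520, 1968.
\bibitem{sepulchre} R. Sepulchre. Consensus on nonlinear spaces. \emph{Annual
Reviews in Control}, 35:56--64, 2011.
\bibitem{shevchenko} I. O. Shevchenko, J. Liu and X. Liu. Global asymptotic
stability of homogeneous polynomial vector fields is undecidable.
arXiv:2610.12434, 2026.
\bibitem{star} G. Sidorenko and J. Thunberg. A necessary and sufficient
condition for discrete-time consensus on star boundaries. arXiv:2602.03508,
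2026.
\bibitem{rotations} G. Sidorenko and J. Thunberg. Attracting rotations
obstruct almost-global consensus on spheres over strongly connected graphs.
arXiv:2610.28341, 2026.
\bibitem{taylor} R. Taylor. Finding non-zero stable fixed points of the
weighted Kuramoto model is NP-hard. arXiv:1502.06688, 2015.
\bibitem{projection} J. Thunberg and G. Sidorenko. Projection-based
discrete-time consensus on the unit sphere. arXiv:2601.11439, 2026.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:model}}\label{app:model}

The remaining constants are chosen in the order $J$, $\varepsilon_2$, $N$,
$\delta$, uniformly in $s$. Only $\delta$ depends on $R$. We write
$\Phi=\mathrm{id}+h\tilde f$, and $c,C$ denote positive constants. For small
$\delta$, the map $\Phi$ is injective on $\Ball_R$, has positive Jacobian
determinant, and moves points by at most $1/100$. Preimages of null sets are
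therefore null.

By \eqref{eq:close} and Taylor's theorem,
$\|\tilde f-f_s\|\le C\delta\norm W^N$ and
$\|D\tilde f-Df_s\|\le C\delta\norm W^{N-1}$. We take $N\ge4M+4$. On $\Ball_4$
one step then has the form
\begin{align}\label{eq:step}
u^+=u+h(u^2+q+e_u),\qquad\xi^+=\xi+he_\xi,\qquad
|e_u|,\norm{e_\xi}\le\varepsilon_3\norm W^{4M+4},
\end{align}
where $\varepsilon_3$ is as small as we wish if $\varepsilon_2$ and $\delta$
are small.

Call $\xi$ \emph{admissible} if $r\ne0$ and $q_1<0$. By \eqref{eq:test1}, an
admissible $\xi$ satisfies
\begin{align}\label{eq:admissible}
\tfrac14<|w_j|^2,|\zeta_j|^2<2,\qquad1+\norm\psi^2<t_0,\qquad t>2t_0,\qquad
\rho^2<\tfrac12.
\end{align}
Every other $\xi$ satisfies $q(\xi)\ge\varepsilon_1\rho^{2M+2}$.

\subsection{Confinement to $\Ball_4$}\label{app:confine}

On $1\le\norm W\le5$ we have $u^2+q\ge c$. Indeed, if $\rho^2\ge1/2$ then
$\xi$ is not admissible, and otherwise $u^2\ge1/2$ and $|q|\le1/32$. Take
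$\varepsilon_2$ so small that $\norm G\le(u^2+q)/20$ on this annulus. There
\[
(W-W_\circ)^\top f_s^0=(u+6)(u^2+q)+\xi^\top G>0.
\]
Let $V=\norm{W-W_\circ}$. It follows from \eqref{eq:model} that, for small
$\delta$, every step starting in $\Ball_R$ outside
$\Ball_1\cup\{V\le1/2\}$ increases $V$ by at least $ch$.

Consider a trajectory that stays in $\Ball_R$. The map $\Phi$ expands
distances on $\{V\le1/2\}$, so at most one trajectory stays in that ball. Any
other trajectory has $V>1/2$ from some time on, since $5\le V\le7$ on
$\Ball_1$. It must then visit $\Ball_1$ infinitely often.

On $1\le\norm W\le4$, each step increases $u$ and changes $\xi$ by at most a
tenth as much. A passage from $\Ball_1$ to the complement of $\Ball_4$
therefore ends with $u>3/2$. Then $V>7$, and no return to $\Ball_1$ is
possible. Thus, with at most one exception, a trajectory that stays in
$\Ball_R$ eventually stays in $\Ball_4$.

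\subsection{The switch}\label{app:switch}

We show that, for initial points outside a null set, a trajectory that stays
in $\Ball_4$ eventually has $|u|<\rho$ and $\xi$ admissible at all times.

Assume the errors in \eqref{eq:step} are at most $\norm W^2/100$. If
$|u|\ge\rho/2$, then $|q|\le u^2/4$ and $\norm W^2\le5u^2$. Hence each of $u$,
$u+\rho$ and $u-\rho$ increases by at least $hu^2/2$. If $|u|<\rho/2$, then
$u+\rho$ remains positive after one step, for small $h$. Thus the condition
$u>-\rho$ is preserved. The condition $u\ge\rho$, $u>0$ is also preserved, and
it forces the trajectory out of $\Ball_4$. A trajectory that stays in
$\Ball_4$ therefore has either $u\le-\rho$ at all times, or $|u|<\rho$ at all
large times.

\medskip
\noindent\emph{The first case is null.}
Here $u^+\ge u+hu^2/2$ gives $|u(k)|\le2/(hk)$, so $\norm{W(k)}\le3/(hk)$.
Moreover,
\[
\det D\Phi(W(k))=1+2hu(k)+O\bigl(h\norm{W(k)}^2\bigr)\ge1-\frac4k-\frac{C}{hk^2}.
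\]
On the set of such initial points, the Jacobian determinant of $\Phi^k$ is
thus at least $ck^{-4}$, with $c$ depending on $h$. The image of the set has
volume $O(k^{-m})$. Since $\Phi$ is injective and $m>4$, the set is null.

\medskip
\noindent\emph{In the second case $\xi$ is admissible.}
Suppose $|u|<\rho$ from some time on, and that at such a time $\xi=\xi_0$ is
not admissible. Put $\rho_0=\norm{\xi_0}>0$. Since $q$ is Lipschitz on bounded
sets, there is $c$, depending only on the family $q$, such that
\[
q\ge\tfrac12\varepsilon_1\rho_0^{2M+2}\quad\text{and}\quad\rho\le2\rho_0
\qquad\text{whenever }\norm{\xi-\xi_0}\le c\rho_0^{2M+2}.
\]
While $\xi$ is in this ball we have $\norm W\le3\rho_0$. For small
$\varepsilon_3$, each step then increases $u$ by at least
$h\varepsilon_1\rho_0^{2M+2}/4$. Since $-\rho_0<u<2\rho_0$, the trajectory
leaves the ball within $1+12\rho_0^{-2M-1}/(h\varepsilon_1)$ steps. By
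\eqref{eq:step}, these steps move $\xi$ by at most
$C\varepsilon_3\rho_0^{2M+3}$ in total. For small $\varepsilon_3$ this is less
than the radius of the ball, a contradiction.

\subsection{The search along a perturbed trajectory}\label{app:search}

Consider a segment of a trajectory with $|u|<\rho$, $r\ne0$ and $\Theta<1/2$,
so that \eqref{eq:admissible} holds. In a slightly larger region, the first
two derivatives of the chart $\xi\mapsto(t,\psi)$ are bounded by fixed powers
of $t$. So are $g$, $\Delta$, $D$ and their first derivatives. The exponents
do not depend on $J$ or $N$, while $\|\tilde f-f_s^0\|\le C\delta t^{-N/2}$.
Given any exponent $a$, Taylor's formula therefore shows that, if first $J$
and then $N$ are large, one step changes $(t,\psi)$ by
\[
\tau\bigl((1,g)+O(\delta t^{-a})\bigr),\qquad
\tau=h\varepsilon_2t^{-J}\Delta=O(ht^{-a}).
\]
For small $\delta$, the variable $t$ increases by at least
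$h\varepsilon_2t^{-J}/2$. Hence $t\to\infty$ if the segment is infinite.
Interpolate $\psi$ linearly as a function of $t$. For large enough $a$,
\begin{align}\label{eq:approx}
\psi'=g(t,\psi)+O(t^{-\beta-1}),
\end{align}
and $D$ varies by $O(1/t)$ between consecutive steps. The constants here and
below do not depend on the segment.

Equation \eqref{eq:approx} gives
\begin{align}\label{eq:drift}
(t\mu)'=O(t^{-\beta}),\qquad|w_j|'=O(t^{-\beta-1}),\qquad
(\arg w_j)'=t^{c_j}+O(t^{-\beta-1}).
\end{align}
Consequently, for large $t_1$, the following holds on $[t_1,t_1+1]$:
\begin{enumerate}
\item[$(*)$] $\sigma_j'=O(t_1^{c_j+1})$, and $\sigma_j$ takes every value in
$[-t_1/3,t_1/3]$ on every subinterval of length $7t_1^{-c_j}$.
\end{enumerate}

Put $\phi_j=\zeta_j\mathrm e^{-\ii\sigma_j}-1$. Then
\[
\phi_j'=-\gamma_j\phi_j+\gamma_j(\mathrm e^{-\ii\sigma_j}-1)+O(t^{-\beta}).
\]
If $|\sigma_j|\ge t^{-\beta}$, then
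$\gamma_j|\sigma_j|\le t^{1-3\beta}\le t^{-\beta}$. In all cases, therefore,
\begin{align}\label{eq:phi}
|\phi_j|'\le-\gamma_j|\phi_j|+(\gamma_j+C)t^{-\beta}.
\end{align}
By $(*)$, the interval $[t_1,t_1+1]$ contains at least $ct_1^{c_j}$ disjoint
intervals of length $ct_1^{-2\beta-c_j-1}$ on which
$|\sigma_j|\le t^{-2\beta}$. On these, $\gamma_j\ge t_1^{2\beta+1}/2$. Hence
$\int_{t_1}^{t_1+1}\gamma_j\,dt\ge c$. Integrating \eqref{eq:phi} over a unit
interval, or part of one, adds at most $Ct_1^{-\beta}$ to the damped initial
value. Iterating gives
\begin{align}\label{eq:phase}
|\phi_j(t)|\le C\bigl(\mathrm e^{-c(t-t_1)}|\phi_j(t_1)|+t^{-\beta}\bigr),
\qquad t\ge t_1.
\end{align}

\subsection{The case $s\in S$}

By Appendices~\ref{app:confine} and~\ref{app:switch}, it suffices to exclude a
trajectory with $|u|<\rho$ and $\xi$ admissible at all times. Along such a
trajectory $t\to\infty$, and $\liminf D\ge11$ by \eqref{eq:test1}.

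By \eqref{eq:drift}, $\lambda$ converges. Let $\ell$ be an integer within
$1/2$ of its limit. Since $s\in U_\ell$, (H1) gives an integer zero $\alpha$
with $\alpha_0=1$, $\alpha_1=\ell$ and
$\norm{\alpha_2s-\bar\alpha}<1/100$.

For large $t_1$, use $(*)$ to wait until $\sigma_0=2\pi\alpha_0$, then until
$\sigma_1=2\pi\alpha_1$, and so on. After $\sigma_j$ has been matched, the
remaining waiting time is $O(t_1^{-c_{j+1}})$. During this time $\sigma_j$
changes by $O(t_1^{c_j+1-c_{j+1}})=O(t_1^{-\beta})$. We obtain arbitrarily
large times at which $\sigma=2\pi\alpha+O(t^{-\beta})$. At these times
$H(\sigma)=O(t^{-\beta})$ by homogeneity, and $\zeta_j=1+O(t^{-\beta})$ by
\eqref{eq:phase}. Thus
\[
D\le(2\pi-6)^2+\pi^2+(2\pi/100)^2+o(1)<10,
\]
a contradiction.

\subsection{The case $s\notin S$}

Choose $\ell$ with $s\notin U_\ell$. For large $t_1$, consider the initial
points with $r>0$ and
\[
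-\rho<u<0,\quad t_1<t<t_1+1,\quad|\lambda-\ell|<\tfrac1{10},\quad
\Theta<\tfrac1{20},\quad|\phi_j|<t_1^{-\beta}.
\]
This set is open. It is nonempty, as we may take $\mu=(\ell/t,0,\ldots,0)$,
$w_j=1$ and $\zeta_j=\mathrm e^{\ii t}$. We prove by induction that
$-\rho<u\le0$ and $\Theta\le1/10$ at every step.

Suppose this holds up to the present step. Then \eqref{eq:drift} and
\eqref{eq:phase} hold up to the next one. For large $t_1$ they give
$|\lambda-\ell|\le1/5$, $|\phi_j|\le Ct^{-\beta}$ and $\Theta\le1/10$ on that
range.

Suppose $D\le22$ at the present step. Then $|\zeta_j-1|\le5t^{1-\beta}$, so
$\sigma=2\pi\alpha+O(t^{1-\beta})$ for an integer vector $\alpha$. Since
$\sigma=O(t)$,
\[
H(2\pi\alpha)=H(\sigma)+O(t^{\deg H-\beta})=O(1/t).
\]
Hence the integer $H(\alpha)$ is zero. Because $\sqrt{22}<4.7$, the first term
of \eqref{eq:D} forces $\alpha_0=1$. The next two terms then give
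$|\alpha_1-\lambda|<3/4$ and $\norm{\alpha_2s-\bar\alpha}<3/4$ for large
$t_1$. Thus $\alpha_1=\ell$, and (H2) gives $s\in U_\ell$, which is false.

Therefore $D>22$, and $q_1\le-1$ by \eqref{eq:test2}. For large $t_1$ it
follows that $q\le-\varepsilon_1r^{2M}/2$ and $q+e_u<0$. Hence
$u^+\le u+hu^2\le0$. The condition $u>-\rho$ is preserved by
Appendix~\ref{app:switch}. This completes the induction. The trajectory stays
in $\Ball_1$ by \eqref{eq:admissible}, and it converges to $0$ because
$t\to\infty$.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:core} and~\ref{lem:circuits}}
\label{app:lemmas}

\subsection{The core}

\noindent\emph{Nondegenerate minima.}
Call a pair $(X,B)$ \emph{rigid} if the matrices $x_ix_i^\top$ span the
symmetric $d\times d$ matrices, and $B$ is positive semidefinite with positive
entries and kernel equal to the column space of $X$. For a rigid pair, a zero
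of $E$ has the form $XQ^\top$ with $\norm{Qx_i}=1$ for all $i$. The spanning
condition gives $Q^\top Q=I_d$. The Hessian at $X$ is
$W\mapsto\tr(W^\top BW)$. Its kernel consists of the tangent vectors $XQ^\top$,
for which $x_i^\top Qx_i=0$ and hence $Q$ is skew-symmetric. Thus the orbit of
$X$ is the zero set of $E$, and it is a nondegenerate minimum.

Let $X^0$ consist of the vectors $\pm e_i$ and $\pm[e_i+e_j]$, $i<j$, with the
whole list repeated as often as desired. Let $\Pi^0$ be the orthogonal
projection onto the complement of its column space. Since $\one^\top X^0=0$,
the pair $(X^0,B^0)$ with $B^0=\one\one^\top+\varepsilon\Pi^0$ is rigid for
small $\varepsilon>0$.

\medskip
\noindent\emph{Positive Hessian eigenvalues.}
For $B=\one\one^\top$ we have $E=\frac12\norm{\sum_ix_i}^2$. At a
non-consensus critical point, either $\sum_ix_i=0$ or some $x_j$ is antipodal
to this sum. In both cases, moving one suitable agent increases $E$ to second
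order.

The same conclusion holds for all $B$ near $\one\one^\top$ and all
$2\le d'\le d$. Otherwise, by compactness, non-consensus critical points for
matrices tending to $\one\one^\top$ would accumulate at a consensus. But a
critical point near a consensus satisfies $x_i=[\sum_jB_{ij}x_j]$, and is
itself a consensus by the hemisphere argument in
Proposition~\ref{prop:upper}. We fix $\varepsilon$ so that $B^0$ lies in this
neighborhood.

\medskip
\noindent\emph{Finitely many critical orbits.}
Orbits correspond to Gram matrices $\Gamma=XX^\top$. Partition the set of Gram
matrices into finitely many smooth semialgebraic manifolds of constant rank
\cite{bcr}. A smooth curve of constant rank through $XX^\top$ lifts locally to
a smooth curve of configurations through $X$. Hence the Gram matrix of a
critical point is critical for $\Gamma\mapsto\tr(B\Gamma)$ on its manifold. By
Sard's theorem, for almost every symmetric $B$ this linear function is Morse
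on each manifold. Its critical set is then discrete and semialgebraic, hence
finite. The set of $B$ with finitely many critical orbits is semialgebraic and
has null complement, so its interior $\mathcal G$ is dense. Adding a diagonal
matrix to $B$ changes $E$ by a constant and preserves $\mathcal G$.

Choose $B'\in\mathcal G$ near $B^0$. By nondegeneracy, its energy has a
critical point $X'$ near $X^0$. Thus $B'X'=\Sigma X'$ with $\Sigma$ diagonal
and small. The matrix $B'-\Sigma\in\mathcal G$ annihilates $X'$ and is close
to $B^0$, so $(X',B'-\Sigma)$ is rigid.

Rational points are dense on the sphere. Choose a rational $X_\star$ near
$X'$, and let $\Pi$ be the rational orthogonal projection onto the complement
of its column space. Put $B=\Pi B''\Pi$, with $B''$ symmetric, rational and
near $B'-\Sigma$. Then $(X_\star,B)$ is rigid and $B\in\mathcal G$. This
proves (a) and (b).

\medskip
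\noindent\emph{The cone.}
At any other critical orbit $E>0$, so $\Pi X\ne0$. The equation $X^\top z=0$
therefore defines a proper subspace of $\mathcal Z$, which depends only on the
orbit. The space $\mathcal Z$ contains positive vectors, namely the columns of
$B$. A narrow cone around a positive vector outside these finitely many
subspaces satisfies (c).\hfill$\square$

\subsection{The circuits}

The closure $\mathcal C$ of the signals is a closed convex cone containing all
constants. If $v\in\mathcal C$ is nowhere zero, then $[v]\in\mathcal C$. To
see this, approximate $v$ by a signal, and adjust its constant term slightly
so that its value at $W=0$ has rational length.

For $v\in\mathcal C$ and a unit vector $e$,
\[
P_ev=\lim_{\varepsilon\downarrow0}\frac{[e+\varepsilon v]-e}\varepsilon\in\mathcal C.
\]
The matrices that map $\mathcal C$ into itself form a convex cone closed under
products. It contains every $P_e$. It contains $ee^\top$, which is the product
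of the projections associated with an orthonormal basis of $e^\perp$. Since
$d\ge2$, any unit vectors $e,e'$ are joined by a finite chain of unit vectors
with positive consecutive inner products. Multiplying the rank-one projections
along the chain gives a positive multiple of $e(e')^\top$. Hence every matrix
maps $\mathcal C$ into itself. It follows that $\mathcal C=\mathcal C_1^d$ for
a closed vector space $\mathcal C_1$ containing the constants.

For $\phi\in\mathcal C_1$, the first coordinate of $[e_1+\varepsilon\phi e_2]$
is $1-\varepsilon^2\phi^2/2+O(\varepsilon^4)$ in $C^N$. Thus
$\phi^2\in\mathcal C_1$, and $\mathcal C_1$ is an algebra.

Sensors with $b=e_j/\varepsilon$ show in the same way that
$P_{e_j}W^\top z(s)\in\mathcal C$. The rational vectors of $\mathcal Z_+$ span
$\mathcal Z$. If $W\in T$ and $W^\top z=0$ for all $z\in\mathcal Z$, then
$BW=0$ and so $W=0$. Hence $\mathcal C_1$ contains all linear forms in $W$ and
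their products with each $s_i$. These generate $\mathcal P$.

By polynomial approximation, $\mathcal C_1$ contains $\chi$. By
Proposition~\ref{prop:model}(i), it contains the components of $\varphi$.
Approximating the square root in \eqref{eq:target} by polynomials gives
$o_i\in\mathcal C$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:realization}}\label{app:network}

\subsection{Two tools}

The first tool is the persistence theorem for attracting slow manifolds of
maps, with their stable foliations; see \cite{hps,nipp} and
\cite[Section~3]{jelbart}.

\begin{proposition}[Slow manifolds]\label{prop:slow}
Let $F_h(x,y)$ be smooth in $(x,y,h)$, with first component $x$ when $h=0$.
Suppose $F_0$ fixes the graph of a smooth map $Y$ pointwise, and that along
this graph the $y$-derivative of its second component has spectral radius less
than one. Fix $N\ge2$ and a compact set $\mathcal U$ in the domain of $Y$.
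There is a neighborhood $\mathcal V$ of the graph over $\mathcal U$ such that,
for small $h>0$, the following hold.
\begin{enumerate}
\item[(a)] There is a locally invariant, normally contracting graph
$y=Y_h(x)$, and $Y_h\to Y$ in $C^N$ as $h\to0$. Let $R_h$ be the induced map
of $x$.
\item[(b)] There is a $C^1$ submersion $\pi_h$ on $\mathcal V$ with
$\pi_h(x,Y_h(x))=x$ and $\pi_h\circ F_h=R_h\circ\pi_h$ where both sides are
defined. Moreover, $\pi_h(x,y)\to x$ uniformly as $h\to0$.
\item[(c)] Trajectories staying in $\mathcal V$ approach the invariant graph
exponentially. If the $R_h$-trajectory of $x$ stays in a fixed compact subset
of the interior of $\mathcal U$, the points of $\pi_h^{-1}(x)$ in a uniform
neighborhood of the graph have trajectories staying in $\mathcal V$.
\end{enumerate}
These statements are uniform when the data depend smoothly on a parameter in a
compact set.
\end{proposition}

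The differentiability in (b) reflects the separation of rates. After the usual
cutoff, $\pi_h$ is the limit of $R_h^{-k}$ composed with the first component
of $F_h^k$. The normal contraction rate is fixed, while the first two
derivatives of $R_h^{\pm k}$ grow at most like $(1+Ch)^k$. The limit therefore
exists in $C^1$.

The second tool is a form of saddle avoidance that is uniform under
perturbation.

\begin{lemma}\label{lem:avoid}
Let $\Psi_0$ be a $C^1$ self-map of a compact submanifold of Euclidean space.
Let $\mathcal K$ be a compact subset of an embedded submanifold $\mathcal N$
of fixed points. Suppose there is $\lambda>1$ such that, at every point of
$\mathcal K$, the differential has an eigenvalue of modulus at least $\lambda$
and none with modulus in $(1,\lambda)$. Fix a neighborhood of $\mathcal K$.
There is $\delta_0>0$ such that, if $\Psi$ is $\delta_0$-close to $\Psi_0$ in
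$C^1$ on this neighborhood, the points whose $\Psi$-trajectories stay within
$\delta_0$ of $\mathcal K$ form a null set. One $\delta_0$ serves for data
depending continuously on a parameter in a compact set.
\end{lemma}
\noindent\textbf{Proof.}
At $a\in\mathcal K$, split ambient vectors as $v=v^u+v^c$. Here $v^u$ belongs
to the eigenvalues of modulus at least $\lambda$, and $v^c$ belongs to the
other eigenvalues and the normal space. The splitting is continuous in $a$.
There are continuous adapted norms and constants $1<\lambda_1<\lambda_2$ such
that the differential expands the first part by at least $\lambda_2$ and the
second by at most $\lambda_1$. Vectors tangent to $\mathcal N$ have $v^u=0$.

Take $\delta_0\ll\delta_1\ll1$. Let $x(k)$ and $x'(k)$ be distinct
trajectories staying within $\delta_0$ of $\mathcal K$. Choose
$a(k)\in\mathcal K$ within $\delta_0$ of $x(k)$, so that
$\norm{a(k+1)-a(k)}=O(\delta_0)$. While $v(k)=x'(k)-x(k)$ has length at most
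$\delta_1$, it evolves by the differential at $a(k)$ with a small relative
error. The cone $|v^c|\le|v^u|$ is therefore preserved, and in this cone
$|v^u|$ grows geometrically.

If $v(0)$ lies in the cone and has length at most $\delta_1$, some $v(k)$ thus
lies in the cone and has length between $\delta_1$ and $C\delta_1$. But both
points are within $\delta_0$ of $\mathcal K\subset\mathcal N$, so
$|v(k)^u|=o(\delta_1)+O(\delta_0)$. This is a contradiction.

Hence every point of the set in question is the vertex of an open truncated
cone containing no other point of the set. The set has no Lebesgue density
points and is null. All constants are uniform on compact
families.\hfill$\square$

\subsection{Choice of the constants}\label{app:constants}

The data $B$, $X_\star$, $f_s$, $N$ and $K$ were fixed in
Section~\ref{sec:network}. Appendix~\ref{app:localize} specifies a radius
$R\ge10$ depending only on these data. Let $\delta$ be given by
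Proposition~\ref{prop:model}(ii).

The \emph{jet} of a function of $(W,s)$ is its Taylor polynomial in $W$ at
$0$, of degree less than $N$. Let $\mathcal J$ be the finite-dimensional
algebra of jets of elements of $\mathcal P$. Jets of gates lie in
$\mathcal J^d$. By Lemma~\ref{lem:circuits}, together with the constants
$x_j^\star$ they generate a dense convex cone in $\mathcal J^d$, which is
therefore the whole space. Hence there is a finite list $\mathcal L$,
consisting of all the $x_j^\star$ and some gates, whose jets positively span
$\mathcal J^d$.

For $\varepsilon>0$, choose signals $v_i^0$ with
$\|v_i^0-o_i\|_{C^N}<\varepsilon$ that give weight at least one to every
member of $\mathcal L$. To do so, approximate $o_i$ minus the sum of the
members of $\mathcal L$, and add this sum back. These signals define the
circuit and the outputs. Adding unused sensors makes $n$ any sufficiently
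large integer.

Let $\theta$ be the vector of weights that the outputs give to $\mathcal L$.
We allow it to range over a closed box $\mathcal T$ of radius $C_1\varepsilon$
about its initial value. The constant $C_1$ depends on $\mathcal L$ but not on
$\varepsilon$, and is specified in Appendix~\ref{app:exact}. Let $v_i^\theta$
be the corresponding arguments of the outputs, and let $\Pi_T$ be the
orthogonal projection onto $T$. By \eqref{eq:target}, we can fix $\varepsilon$
so small that $C_1\varepsilon<1$, $\|v_i^\theta\|>1/2$, and
\begin{align}\label{eq:static}
\Bigl\|\Lambda W+\Pi_T\bigl(KP_{x_i^\star}[v_i^\theta]\bigr)_{i}-f_s\Bigr\|_{C^N(\Ball_R)}
<\frac\delta2\qquad\text{for all }\theta\in\mathcal T,\ s\in I^p.
\end{align}

We next choose the rational numbers $\eta,\kappa_1,\ldots,\kappa_L,h$ in this
order, each sufficiently small. Appendices~\ref{app:localize}
to~\ref{app:reduced} hold uniformly for
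$(s,\theta,\omega)\in I^p\times\mathcal T\times[0,1]^n$. The vectors $\theta$
and $\omega$ are chosen last. For small rates, $F_A$ is $C^1$-close to the
identity and hence a diffeomorphism. The initial points whose trajectories
ever enter a given null set therefore form a null set.

\subsection{The core settles near one critical orbit}\label{app:localize}

Whatever the states of the gates, \eqref{eq:core} gives
\begin{align}\label{eq:energy}
E(X^+)-E(X)\ge h\norm{\grad E}\bigl(\norm{\grad E}-\eta^2K\sqrt{n_1}\bigr)-Ch^2.
\end{align}
Fix small disjoint neighborhoods of the critical orbits, independent of
$\eta$, and much smaller inner neighborhoods. For small $\eta$ and $h$, a step
outside the inner neighborhoods increases $E$ by at least $ch$, and by at
least $\frac12\norm{\grad E}$ times its length.

Every trajectory therefore visits the inner neighborhoods infinitely often. A
passage from an inner neighborhood out of the corresponding outer one
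increases $E$ by an amount bounded below independently of the inner
neighborhoods. Take these so small that the oscillation of $E$ on each is much
less than that amount. After such a passage, the next inner neighborhood
visited has a strictly higher critical value. There are thus finitely many
passages, and the core eventually stays in one outer neighborhood.

Near the orbit of $X_\star$, write $X=X(W)Q^\top$ with $Q\in\Orth(d)$. By
nondegeneracy, both $E$ and $\norm{\grad E}^2$ are comparable to
$\eta^4\norm W^2$, with constants independent of $\eta$. By \eqref{eq:energy},
there is $C_2$, depending only on the core and $K$, such that for small $h$
each step with $E\ge C_2\eta^4$ increases $E$ by at least $ch\eta^4$. A
trajectory that stays in this neighborhood must have $E<C_2\eta^4$ throughout.
Choose $R\ge10$, independent of $\eta$, so that this implies
$\norm W\le R-1$.

Let $\mathcal U$ be the union of
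$\{X(W)Q^\top:\norm W\le R,\ Q\in\Orth(d)\}$ and small fixed closed
neighborhoods of the other critical orbits. We take the outer neighborhoods of
those orbits inside $\mathcal U$. The core then eventually stays in
$\mathcal U$.

\subsection{The gates follow the core}\label{app:follow}

Define the static values $Y_l(X)$ recursively by $Y_l=[v_l]$, with $Y_{l'}$ in
place of $y_{l'}$ in \eqref{eq:inputs}. For small $\eta$ they are smooth near
$\mathcal U$. Indeed, as $\eta\to0$, the maps $Y_l(X(W))$ converge in
$C^N(\Ball_R)$ to the gates of the circuit. Near the other critical orbits,
$Y_l$ converges in $C^N$ to $[X^\top z_l(s)]$ for a sensor and to $[X^\top z]$
otherwise, by Lemma~\ref{lem:core}(c).

For a constant input $v$ with $0<\kappa\norm v<1$, the map
$y\mapsto[y+\kappa v]$ strictly increases $y^\top[v]$ unless $y=\pm[v]$. Its
multipliers at these two points are $(1\pm\kappa\norm v)^{-1}$.

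Fix the $\kappa_l$ and a tolerance. Suppose the gates before $l$ eventually
stay sufficiently close to their static values. The core moves by $O(h)$ per
step. Thus, for small $h$, the quantity $y_l^\top Y_l(X)$ increases by a fixed
amount per step outside two small caps around $\pm Y_l(X)$, and it can
decrease only by an arbitrarily small amount inside them. Hence $y_l$
eventually stays within the tolerance of $Y_l(X)$, or eventually stays within
the tolerance of $-Y_l(X)$.

Choose the tolerances backward from $l=L$. For any prescribed tolerance and
small $h$, every trajectory then eventually stays within that tolerance of the
graph of $Y=(Y_1,\ldots,Y_L)$, or of one of the compact sets
\[
\mathcal K_l=\{X\in\mathcal U,\ \ y_{l'}=Y_{l'}(X)\text{ for }l'<l,\ \
y_l=-Y_l(X)\}.
\]
In $\mathcal K_l$ the later gates are arbitrary.

Let $\Psi_0$ be the update \eqref{eq:core}--\eqref{eq:gates} with
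$\kappa_{l+1}=\cdots=\kappa_L=h=0$. The set $\mathcal K_l$ lies in a manifold
of fixed points of $\Psi_0$. There the differential is block triangular, with
eigenvalues $1$, $(1+\kappa_{l'}\norm{v_{l'}})^{-1}$ for $l'<l$, and
$(1-\kappa_l\norm{v_l})^{-1}>1$. Lemma~\ref{lem:avoid} gives a number
$\delta_0$ that does not depend on the later rates. Choose these so small that
$F_A$ is $\delta_0$-close to $\Psi_0$, and prescribe a tolerance smaller than
all $L$ numbers $\delta_0$.

It follows that, outside a null set of initial points, all gates eventually
stay close to their static values. Proposition~\ref{prop:slow} applies along
the graph of $Y$, where the gate multipliers are
$(1+\kappa_l\norm{v_l})^{-1}$. Decreasing the tolerance and $h$, we may assume
that these trajectories eventually stay in the neighborhoods $\mathcal V$ used
below.

\subsection{The reduced dynamics}\label{app:reduced}

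\noindent\emph{The consensus orbit.}
If the core is close to a consensus, so are all $Y_l(X)$, since they are
normalized positive combinations. The whole configuration then lies in an open
hemisphere and converges to consensus.

\medskip
\noindent\emph{The other orbits, except that of $X_\star$.}
On a fixed neighborhood of such an orbit, the static outputs are bounded in
$C^1$ uniformly in $\eta$. As first $h\to0$ and then $\eta\to0$, the scaled
increment $(R_h-\mathrm{id})/h$ therefore converges in $C^1$ to $\grad E$.
Hence, on a smaller fixed neighborhood, $R_h^{\lfloor1/h\rfloor}$ converges in
$C^1$ to the time-one map $\Psi_0$ of the flow of $\grad E$.

By Lemma~\ref{lem:core}(b), the differential of $\Psi_0$ has an eigenvalue
greater than one on the orbit, and its spectrum is constant along the orbit.
Lemma~\ref{lem:avoid} gives a number $\delta_0$ independent of $\eta$. We take
the outer neighborhood in Appendix~\ref{app:localize} within distance
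$\delta_0/2$ of the orbit. If a trajectory stays in $\mathcal V$ with its core
in this neighborhood, its image under $\pi_h$ stays within $\delta_0$ of the
orbit and so lies in a null set. Since $\pi_h$ is a $C^1$ submersion, the
initial points of these trajectories form a null set.

\medskip
\noindent\emph{The orbit of $X_\star$.}
Since $X_\star$ has rank $d$, the group $\Orth(d)$ acts freely here. We pass
to the quotient by rotating the whole configuration so that the core equals
$X(W)$. In the coordinates $(W,y)$, the update again satisfies the hypotheses
of Proposition~\ref{prop:slow}. Write its reduced map on $\Ball_R$ as
\[
R_h(W)=W+h\tilde f(W).
\]
As $h\to0$, the field $\tilde f$ converges in $C^N$ to the $W$-component of
\[
\grad E(X)+\eta^2K\bigl(P_{x_i}Y_i^{\rm out}(X)\bigr)_i\qquad\text{at }X=X(W).
\]
The coordinate $\eta^2W$ is a function of $X$ independent of $\eta$, with
differential $\Pi_T$ at $X_\star$. Also
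$\eta^{-2}\grad E(X(W))\to\Lambda W$ in $C^N$. As $\eta\to0$, this component
therefore converges in $C^N$ to the field in \eqref{eq:static}. Hence
\begin{align}\label{eq:first}
\|\tilde f-f_s\|_{C^N(\Ball_R)}<\delta.
\end{align}

\subsection{Exact matching of the jet}\label{app:exact}

We now choose rational $\theta\in\mathcal T$ and $\omega\in(0,1]^n$,
independent of $s$, such that
\begin{align}\label{eq:second}
\tilde f(W)-f_s(W)=O(\norm W^N)\qquad\text{for every }s\in I^p.
\end{align}
Put $\Phi_0(W)=W+hf_s^0(W)$. This map is tangent to the identity. By the
degree condition in Proposition~\ref{prop:model}(i), composition with $\Phi_0$
preserves $\mathcal J$. We construct rational jets in $\mathcal J^d$ for all
agents, such that one update acts on them as composition with $\Phi_0$. For
the core, take the jets $\hat x_i$ of \eqref{eq:slice}. We omit the term
$h^2\Omega$ at first.

\medskip
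\noindent\emph{Gates other than the outputs.}
Proceed in the order of $l$, so that the jet $\hat v_l$ of the input is known.
We solve
\begin{align}\label{eq:formal}
\hat y_l\circ\Phi_0=[\hat y_l+\kappa_l\hat v_l],\qquad
\hat y_l(0)=[\hat v_l(0)].
\end{align}
The vector $\hat v_l(0)$ is the value at $W=0$ of the argument of the gate in
the circuit, so it is rational with rational length. In each positive degree
in $W$, equation \eqref{eq:formal} is linear in the unknown homogeneous part,
with the invertible rational matrix
$I_d-(1+\kappa_l\norm{\hat v_l(0)})^{-1}P_{\hat y_l(0)}$. Its other terms are
already known and lie in $\mathcal J^d$. There is thus a unique solution. It
is rational, has unit norm as a jet, and depends polynomially on $h$. For
$h=0$ it is the jet of $Y_l(X(W))$.

\medskip
\noindent\emph{The outputs.}
Put $\hat x_i^+=\hat x_i\circ\Phi_0$, and define
\begin{align}
\tau_i=-\frac1{\eta^2K}P_{\hat x_i^+}\Bigl(\frac{\hat x_i}h+\sum_jB_{ij}\hat x_j\Bigr),
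\qquad
\hat o_i=\tau_i+\sqrt{1-\norm{\tau_i}^2}\;\hat x_i^+.
\end{align}
Since $BX_\star=0$, we have $\tau_i(0)=0$, so $\hat o_i$ is a rational jet of
unit norm. By construction,
$\hat x_i+h(\sum_jB_{ij}\hat x_j+\eta^2K\hat o_i)$ is a positive multiple of
$\hat x_i^+$. Thus the core moves as required if the $i$-th output has jet
$\hat o_i$. If $\kappa$ is the rate of that output, it moves as required when
its input has the jet
\begin{align}\label{eq:required}
\hat v_i^{\rm out}=\hat o_i\circ\Phi_0+\kappa^{-1}(\hat o_i\circ\Phi_0-\hat o_i),
\end{align}
because then
$\hat o_i+\kappa\hat v_i^{\rm out}=(1+\kappa)\,\hat o_i\circ\Phi_0$.

Requiring \eqref{eq:required} is a system of linear equations for $\theta$ in
$\mathcal J^d$, with rational coefficients. Let first $h\to0$ and then
$\eta\to0$. Since
$P_{\hat x_i^+}\hat x_i=-P_{\hat x_i^+}(\hat x_i^+-\hat x_i)$, the jet
$\tau_i$ tends to that of $\varphi_i/K$. Hence $\hat v_i^{\rm out}$ tends to
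the jet of $o_i$. For the initial value of $\theta$, the actual input tends to
the jet of $v_i^0$. The discrepancy is thus at most $C\varepsilon$ for small
$\eta$ and $h$, where $C$ depends only on the norm chosen on $\mathcal J^d$.

The jets of the agents in $\mathcal L$ tend to a fixed positively spanning
set. Select a basis from this set. Correcting the weights on that basis gives
a rational solution $\theta$ within $C_1\varepsilon$ of the initial value,
with $C_1$ determined by $C$ and the basis. This is the constant used in
Appendix~\ref{app:constants}.

\medskip
\noindent\emph{Strict positivity.}
Positive spanning persists under small perturbations. Hence the negative of
the sum of the jets of all $n$ agents is a nonnegative combination of the jets
of the agents in $\mathcal L$. The coefficients can be taken rational, since
all jets are rational. After scaling, this gives a rational
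$\omega\in(0,1]^n$ for which the jet of $\Omega$ vanishes. The term
$h^2\Omega$ then does not affect the identities above.

\medskip
\noindent\emph{From jets to the slow manifold.}
Fix $s$. Let $\hat Y(W)$ collect the normalized Taylor polynomials of all
gates. We have shown that the quotient update sends $(W,\hat Y(W))$ to
\[
\bigl(\Phi_0(W),\hat Y(\Phi_0(W))\bigr)+O(\norm W^N).
\]
In particular, $(0,\hat Y(0))$ is a fixed point. It lies on the static graph,
and hence on the slow manifold by Proposition~\ref{prop:slow}(c). The graph of
$D\hat Y(0)$ is an $m$-dimensional space of eigenvectors with eigenvalue one.
The eigenvalues normal to the slow manifold have modulus less than one, so
this space is its tangent space. The slow manifold is therefore a center
manifold.

We now use the usual uniqueness argument for its Taylor expansion \cite{carr}.
Suppose that, in a chart, $Y_h-\hat Y$ had a nonzero term of lowest degree
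less than $N$. Subtracting the two invariance equations shows that this term
is fixed by the normal part of the differential. That part has spectral radius
less than one, a contradiction. Thus $Y_h-\hat Y=O(\norm W^N)$, and hence
$R_h=\Phi_0+O(\norm W^N)$. This proves \eqref{eq:second}.

\subsection{Completion of the proof}

By \eqref{eq:first} and \eqref{eq:second}, Proposition~\ref{prop:model}(ii)
applies to $R_h$ for every $s\in I^p$.

Let $s\in S$. By Appendices~\ref{app:localize} to~\ref{app:reduced}, almost
every trajectory either converges to consensus or eventually stays in
$\mathcal V$ with $\norm W\le R-1$. In the second case its image under $\pi_h$
stays in $\Ball_R$, and so lies in a null set. The preimage of this set under
$\pi_h$ and the quotient map is null. Hence $A(s)\in\mathcal A_{n,d}$.

Let $s\notin S$. A nonempty open set of reduced trajectories stays in
$\Ball_1$ and converges to $0$. By Proposition~\ref{prop:slow}(b) and (c), a
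nonempty open set of initial configurations has trajectories whose core
approaches the orbit of $X_\star$. This orbit is compact and consists of
configurations of rank $d$, so these trajectories do not approach consensus.

In a dimension $2\le d'<d$ there is no configuration of rank $d$, so the orbit
of $X_\star$ is absent. Critical points in dimension $d'$ are also critical in
dimension $d$, so Lemma~\ref{lem:core}(c) applies to all of them. We choose
$\eta$ and the rates small enough for these finitely many dimensions as well.
Appendices~\ref{app:localize} to~\ref{app:reduced} then give
$A(s)\in\mathcal A_{n,d'}$ for every $s$.

Finally, all coefficients in \eqref{eq:inputs}--\eqref{eq:gates} are rational,
and $s$ enters only through the affine functions $z_l(s)$. Multiplying by a
common denominator gives an integral affine family. This completes the proof
of Theorem~\ref{thm:realization}.\hfill$\square$

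\end{document}
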